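# Empirical Inverse Concave-Utility Reinforcement Learning *is* Harder than Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to rationalise an agent with a concave utility. Çelikok, van de Meent and Oliehoek formulated inverse concave-utility reinforcement learning (I-CURL) as an inverse mean-field game. They showed that $O(\epsilon^{-2})$ iterations find an $\epsilon$-feasible reward when the expert is known, and left the finite-sample problem open. We prove that their rate cannot carry over to samples. For smooth utilities that are linear in a norm-bounded parameter, the minimax sample complexity with $n$ state-action pairs is $\tilde\Theta(\min\{n^{1/3},\epsilon^{-1}\}\,\epsilon^{-2})$. Its worst case over $n$ is $\Theta(\epsilon^{-3})$, whereas $O(\epsilon^{-2})$ samples suffice for standard inverse RL. If linearity is relaxed to convex exploitability, the worst case becomes $\Theta(\epsilon^{-4})$. The lower bounds hold for every learner, with three actions and known deterministic dynamics.

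## 1 Introduction

In this work, we determine the sample complexity of *empirical inverse concave-utility reinforcement learning*. In concave-utility RL (CURL), an agent maximises a concave function of its occupancy measure. Çelikok et al. [1] call a reward $\epsilon$-*feasible* if the expert has exploitability at most $\epsilon$ in the associated mean-field game. They compute such a reward in $O(\epsilon^{-2})$ iterations from the exact expert, and ask what can be guaranteed from a finite dataset.

Standard inverse RL (IRL) suggests that $O(\epsilon^{-2})$ samples should be enough. With bounded features and a bounded parameter, an IRL learner only has to estimate one mean vector [2]. In I-CURL, however, the reward is evaluated at the expert's unknown occupancy measure. Estimating that entire measure costs order $n/\epsilon^2$ samples, where $n$ is the number of state-action pairs. Table 1 shows that neither rate is the right one.

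**Table 1:** Samples needed for expected error $\epsilon$. The dimension of the parameter is unrestricted.

| Problem | Error | Samples |
|---|---|---|
| Standard IRL, linear class | exploitability | $O(\epsilon^{-2})$ |
| I-CURL, linear class, $n$ pairs | exploitability | $\tilde\Theta(\min\{n^{1/3},\epsilon^{-1}\}\epsilon^{-2})$ |
| I-CURL, linear class, worst $n$ | exploitability | $\Theta(\epsilon^{-3})$ |
| I-CURL, convex exploitability, worst $n$ | exploitability | $\Theta(\epsilon^{-4})$ |
| I-CURL, linear class, worst $n$ | utility gap | $O(\epsilon^{-2})$ |

To see where the cube comes from, imagine a worker who faces $S$ kinds of job. Each job can be done in one of two ways, or declined. The worker never declines, and has a habitual preference for one way of doing each job. A candidate utility encodes a guess at these habits. We arrange that a poor guess makes declining look better by about $\alpha$. Concavity then calls for curvature of order $\alpha^2$ along the guessed habits. We supply this curvature with features of norm about $\alpha^3S$. A bounded class can therefore hide $S\approx\alpha^{-3}$ habits, and the learner must discover most of them.

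Section 2 sets up the problem. Sections 3.1–3.3 turn this example into lower bounds, and section 3.4 matches them. Section 3.5 applies the results to feasible reward sets. It also shows that the extra cost is specific to the game-theoretic notion of error.

## 2 Background

### 2.1 Concave Utility Reinforcement Learning

Consider a finite discounted Markov decision process (MDP) without reward. Let $\mathcal X=\mathcal S\times\mathcal A$, let $\Delta$ be the probability simplex on $\mathcal X$, and let $e_z$ be the point mass at $z\in\mathcal X$.

**Definition 1 (Occupancy Measures).** A policy $\pi$ induces the measure $d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t=s,A_t=a)$. These measures form a polytope $\mathcal K_\gamma\subseteq\Delta$.

A CURL agent maximises a concave utility $F$ over $\mathcal K_\gamma$. Standard RL is the case where $F$ is linear.

### 2.2 CURL as Mean-field Games

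A family of differentiable concave utilities $(F_\theta)_{\theta\in\Theta}$ defines mean-field rewards $R(d;\theta)=\nabla F_\theta(d)\in\mathbb R^{\mathcal X}$ [3].

**Definition 2 (Exploitability and Feasible Rewards [1]).** For $d\in\Delta$, let
$$\phi(d;\theta)=\max_{p\in\mathcal K_\gamma}\langle p-d,\,R(d;\theta)\rangle .$$
The feasible set of an expert $d^E\in\mathcal K_\gamma$ is $\mathcal R_{\mathbb B}=\{\theta\in\Theta:\phi(d^E;\theta)=0\}$. A parameter is $\epsilon$-feasible if $\phi(d^E;\theta)\le\epsilon$.

By first-order optimality, $\theta\in\mathcal R_{\mathbb B}$ exactly when $d^E$ maximises $F_\theta$ over $\mathcal K_\gamma$.

### 2.3 Empirical I-CURL

The learner knows the *model*, meaning the MDP and the family $(F_\theta)$. The expert is an unknown $d^E\in\mathcal K_\gamma$ with $\mathcal R_{\mathbb B}\ne\emptyset$. The learner observes independent pairs $Z_1,\dots,Z_N\sim d^E$ and returns $\hat\theta\in\Theta$. The output must be restricted, since the zero reward rationalises everything. We write $\hat d=\frac1N\sum_ie_{Z_i}$.

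Throughout, $\Theta$ is a compact convex subset of a Euclidean unit ball of any finite dimension. All regularity constants are normalised to one.

**Assumption 3 (Smooth utilities).** Each $F_\theta$ is concave and continuously differentiable on $D=\{d\in\mathbb R^{\mathcal X}:\|d\|_1\le3\}$, and on this set
$$\|R(d;\theta)-R(d';\theta)\|_\infty\le\|d-d'\|_1 .$$

Examples are $-\frac12\|d-d_0\|_2^2$ and $\langle r,d\rangle-\frac12\langle c,d\rangle^2$ with $\|c\|_\infty\le1$. Using $D$ in place of $\Delta$ only strengthens the lower bounds. Appendix A.2 gives upper bounds when the assumptions hold only on $\Delta$.

**Assumption 4 (Linear parameterization).** $F_\theta(d)=\langle\theta,\Phi(d)\rangle$, where $\Phi$ is continuously differentiable and the reward features satisfy $\|\partial_z\Phi(d)\|_2\le1$ for all $z\in\mathcal X$ and $d\in D$.

**Assumption 5 (Convex exploitability).** For every $d\in\Delta$, the function $\phi(d;\cdot)$ is convex and $\|R(d;\theta)-R(d;\theta')\|_\infty\le\|\theta-\theta'\|_2$.

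Assumption 4 implies assumption 5, and it makes the saddle-point problem of [1] bilinear. Under either assumption, subgradient descent finds an $\epsilon$-feasible parameter in $O(\epsilon^{-2})$ iterations if $d^E$ is known.

**Definition 6 (Minimax Exploitability).** Let
$$\mathfrak M_{\rm lin}(n,N)=\sup_{\text{model}}\ \inf_{\hat\theta}\ \sup_{d^E}\ \mathbb E\,\phi(d^E;\hat\theta),$$
where models have $|\mathcal X|\le n$ and satisfy assumptions 3 and 4. Learners may be randomised. Define $\mathfrak M_{\rm cvx}$ in the same way with assumptions 3 and 5.

## 3 The Sample Complexity of Empirical I-CURL

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 7.** For all $n\ge3$ and $N\ge1$,
$$c\,\frac{\min\{n,N\}^{1/6}}{\sqrt N}\ \le\ \mathfrak M_{\rm lin}(n,N)\ \le\ C\min\left\{N^{-1/3},\ \frac{n^{1/6}\log^{7/2}(eN)}{\sqrt N}\right\}.$$
Any minimiser of the empirical exploitability $\phi(\hat d;\cdot)$ attains the upper bound.

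**Theorem 8.** For all $n\ge3$ and $N\ge1$,
$$c\,\frac{\min\{n,N\}^{1/4}}{\sqrt N}\ \le\ \mathfrak M_{\rm cvx}(n,N)\ \le\ CN^{-1/4}.$$

For $n\ge N$, the two minimax errors are thus of exact order $N^{-1/3}$ and $N^{-1/4}$.

### 3.1 A Hard Family of Experts

Take $S=\min\{\lfloor n/3\rfloor,N\}$ states with a uniform initial distribution. The actions are $+$, $-$ and $\circ$ (decline), and none of them changes the state. For any discount factor, $\mathcal K_\gamma$ is then the set of distributions with uniform state marginal. Let $d_\circ$ be the occupancy measure of always declining. Define
$$x(d)=\sum_sd(s,\circ),\qquad y_s(d)=d(s,+)-d(s,-),\qquad \delta=\tfrac14\sqrt{S/N}\le\tfrac14 .$$
For $\sigma\in\{\pm1\}^S$, the expert $d_\sigma$ is
$$d_\sigma(s,\pm)=\frac{1\pm\delta\sigma_s}{2S},\qquad d_\sigma(s,\circ)=0 .$$
It has $x=0$ and $y=\delta\sigma/S$.

**Lemma 9.** Let $\sigma$ be uniform. Every estimator $\hat\tau\in[-1,1]^S$ based on $N$ samples from $d_\sigma$ satisfies $\mathbb E[1-\langle\hat\tau,\sigma\rangle/S]\ge\frac12$.

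*Proof.* We use Assouad's argument [4]. Two experts that differ only in $\sigma_s$ have KL divergence $\frac\delta S\log\frac{1+\delta}{1-\delta}\le4\delta^2/S$. Their datasets therefore have divergence at most $1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb E[\hat\tau_s\sigma_s]\le1/2$ for each $s$. ∎

For a scale $\alpha\in(0,1]$ and a guess $\tau\in[-1,1]^S$, put
$$q_\tau(d)=\alpha\big(\delta-\langle\tau,y(d)\rangle\big)-x(d).$$
The utility $-q_\tau^2$ would penalise poor guesses, but its features are too large. The next lemma damps it without losing concavity or smoothness. We write $u_+=\max\{u,0\}$.

**Lemma 10.** Let $\ell_1,\dots,\ell_k$ be affine functions whose linear parts have coefficients in $\{0,\pm1\}$ and disjoint supports. Let each $g_j$ be $\ell_j$ or $(\ell_j)_+$, and set $w=\|(\alpha,g_1,\dots,g_k)\|_2$. Let $p$ be $q_\tau$ or $(q_\tau)_+$, and suppose $|p|\le5w$ on $D$. Then
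$$Q_\tau=\alpha\,(p^2/w+25w)$$
is convex on $D$. With $r=p/w$, its gradient is
$$\nabla Q_\tau=\alpha\big[2r\nabla q_\tau+(25-r^2)\nabla w\big],\tag{1}$$
and this gradient is $122$-Lipschitz from $\ell_1$ to $\ell_\infty$.

*Proof.* The function $w$ is convex, and
$$p^2/w+25w=\max_\omega\{2\omega q_\tau+(25-\omega^2)w\}.$$
Here $\omega$ ranges over $[-5,5]$ if $p=q_\tau$, and over $[0,5]$ if $p=(q_\tau)_+$. A maximum of convex functions is convex. Since $p^2$ and $w^2$ are continuously differentiable and $w\ge\alpha$, differentiation gives (1).

The functions $p$, $w$ and $g_j$ are $1$-Lipschitz in $\ell_1$. If $g$ is $1$-Lipschitz and $|g|\le bw$, then $g/w$ is $(1+b)/\alpha$-Lipschitz. So $r$ is $6/\alpha$-Lipschitz. Each $\partial_zw$ is zero or $\pm g_j/w$, so it is $2/\alpha$-Lipschitz. Since $|r|\le5$ and $|\partial_zq_\tau|,|\partial_zw|\le1$, each coordinate of (1) has Lipschitz constant at most $12+60+50=122$. ∎

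### 3.2 The Lower Bound for Linear Parameterizations

*Proof of the lower bound in theorem 7.* Take
$$\alpha=S^{-1/3},\qquad v=(\alpha,x,y)\in\mathbb R^{S+2},\qquad w=\|v\|_2,\qquad p=q_\tau .$$
On $D$ we have $|q_\tau|\le4\alpha+|x|\le5w$, so lemma 10 applies. At every expert, $w$ takes the same value $w_0=(\alpha^2+\delta^2/S)^{1/2}\in[\alpha,2\alpha]$. For $\tau\in\{\pm1\}^S$ define
$$F^\tau=\frac{\kappa\langle\tau,y\rangle-Q_\tau}{122},\qquad\kappa=\frac{25\alpha\delta}{Sw_0}.$$
These utilities and all their convex combinations satisfy assumption 3.

*The features are bounded.* Write $q_\tau=\langle u_\tau,v\rangle$ with $u_\tau=(\delta,-1,-\alpha\tau)$. The number $U=\|u_\tau\|_2^2=\delta^2+1+\alpha^2S$ does not depend on $\tau$. Our choice of $\alpha$ gives $\alpha U\le3$. Using the Frobenius inner product on matrices, set
$$\theta_\tau=\frac1{\sqrt3}\Big(1,\ \frac\tau{\sqrt S},\ \frac{u_\tau u_\tau^\top}U\Big),\qquad
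\Phi=-\frac{\sqrt3}{122}\Big(25\alpha w,\ -\kappa\sqrt S\,y,\ \alpha U\frac{vv^\top}w\Big).$$
Then $\|\theta_\tau\|_2=1$ and $\langle\theta_\tau,\Phi\rangle=F^\tau$. Each $\partial_zv$ is a unit vector, so $\|\partial_z(vv^\top/w)\|_F\le3$. Also $\kappa\sqrt S\le25$. Therefore
$$\|\partial_z\Phi\|_2\le\tfrac{\sqrt3}{122}(25+25+9)<1 .$$
Assumption 4 holds with $\Theta=\operatorname{conv}\{\theta_\tau\}$.

*Every expert is optimal.* At $d_\sigma$, write $\rho=\langle\tau,\sigma\rangle/S$. Then $r=\alpha\delta(1-\rho)/w_0\in[0,2\delta]$. For $\tau=\sigma$ we have $r=0$. By (1), the $x$-derivative of $F^\sigma$ then vanishes, and its $y$-gradient is proportional to $\kappa\sigma-25\alpha y/w_0=0$. So $\theta_\sigma$ is feasible.

*Poor guesses are exploitable.* At $d_\sigma$, consider the direction $d_\circ-d_\sigma$. The derivatives of $q_\tau$, $w$ and $\langle\tau,y\rangle$ in this direction are $\alpha\delta\rho-1$, $-\delta^2/(Sw_0)$ and $-\delta\rho$. Hence
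$$122\,\langle d_\circ-d_\sigma,R(d_\sigma;\theta_\tau)\rangle=\alpha r\Big[2(1-\alpha\delta\rho)-\frac{r\delta^2}{Sw_0}\Big]+\kappa\delta(1-\rho).$$
The bracket is at least $1$, because $\delta\le\frac14$ and $Sw_0\ge1$. The right-hand side is thus at least $\alpha r\ge\alpha\delta(1-\rho)/2$.

For $\theta\in\Theta$, let $\tau(\theta)\in[-1,1]^S$ be $\sqrt{3S}$ times its middle block. Both sides of the last bound are affine in the parameter, so it extends from the points $\theta_\tau$ to their convex hull:
$$\phi(d_\sigma;\theta)\ge\frac{\alpha\delta}{244}\Big(1-\frac{\langle\tau(\theta),\sigma\rangle}S\Big).\tag{2}$$
By lemma 9, every learner has average error at least $\alpha\delta/488=S^{1/6}/(1952\sqrt N)$. Finally, $S\ge\min\{n,N\}/5$. ∎

### 3.3 The Lower Bound for Convex Exploitability

A nonlinear parameterization does not have to store the matrix $u_\tau u_\tau^\top$, which allows a larger $\alpha$. The difficulty is to keep the exploitability convex. We achieve this by making declining a best response everywhere.

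*Proof of the lower bound in theorem 8.* Take $\alpha=S^{-1/4}$, $\Theta=S^{-1/2}[-1,1]^S$ and $\tau=\sqrt S\,\theta$. Let $p=(q_\tau)_+$ and
$$w^2=\alpha^2+(-x)_+^2+\sum_{s}\sum_{b\in\{+,-\}}\big(d(s,b)-\tfrac1S\big)_+^2 .$$
On $D$ we have $p\le4\alpha+(-x)_+\le5w$. By lemma 10, $F_\theta=-Q_\tau/122$ satisfies assumption 3. Now fix $d\in\Delta$.

*The rewards are Lipschitz in $\theta$.* Since $|y_s|\le\max_bd(s,b)$, we have $\|y\|_2\le S^{-1/2}+w\le2w$. So $r$ is $2\alpha$-Lipschitz in $\tau$, while $\partial_zq_\tau$ is $\alpha$-Lipschitz in $\tau$. Each coordinate of (1) therefore has Lipschitz constant at most $\alpha(4\alpha+10\alpha+20\alpha)=34\alpha^2$ in $\tau$. As $\alpha^2\sqrt S=1$, the rewards are $1$-Lipschitz in $\theta$.

*The exploitability is convex.* On $\Delta$, the derivative $\partial_zw$ is zero for declining actions and non-negative for the others. By (1), declining earns $2\alpha r/122$ and the other actions earn at most $2\alpha^2r/122$. So $d_\circ$ is a best response. Put $\beta=\langle d,\nabla w\rangle$. Using $\langle d,\nabla q_\tau\rangle=q_\tau-\alpha\delta$ and $rq_\tau=r^2w$, we get
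$$122\,\phi(d;\theta)=2\alpha(1-\alpha\delta)\,r+\alpha(2w-\beta)\,r^2+25\alpha\beta.\tag{3}$$
Moreover,
$$\beta w=\sum_{s,b}d(s,b)\big(d(s,b)-\tfrac1S\big)_+\le w^2-\alpha^2+\tfrac1S\le w^2 .$$
The coefficients of $r$ and $r^2$ in (3) are thus non-negative. Only $r$ depends on $\theta$, and it is non-negative and convex in $\theta$. This proves assumption 5.

*Poor guesses are exploitable.* At $d_\sigma$ we have $w=\alpha$, $\beta=0$ and $r=\delta(1-\langle\tau,\sigma\rangle/S)$. So (3) vanishes at $\tau=\sigma$ and is always at least $\alpha r$. By lemma 9, every learner has average error at least $\alpha\delta/244=S^{1/4}/(976\sqrt N)$. ∎

### 3.4 Matching Upper Bounds

Write $d=d^E$, and define the linearisation error
$$h_\theta(u)=F_\theta(d)+\langle R(d;\theta),u\rangle-F_\theta(d+u),\qquad d+u\in D .$$
It is convex and non-negative, with $h_\theta(0)=0$. By assumption 3,
$$h_\theta(u+u')\le h_\theta(u)+\langle\nabla h_\theta(u),u'\rangle+\tfrac12\|u'\|_1^2.\tag{4}$$
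We first record two standard consequences of smoothness (compare [5, 6]).

**Lemma 11.** Under assumption 3:

(a) For all $d'\in\Delta$,
$$\big|\phi(d';\theta)-\phi(d;\theta)+\langle d'-d,R(d;\theta)\rangle\big|\le2\sqrt{2h_\theta(d'-d)} .$$

(b) Let $Y_i$ be independent and centred. If $u$ and all partial sums $u+Y_1+\dots+Y_j$ have $\ell_1$ norm at most $2$, then
$$0\le\mathbb E\,h_\theta\Big(u+\sum_iY_i\Big)-h_\theta(u)\le\tfrac12\sum_i\mathbb E\|Y_i\|_1^2 .$$

*Proof.* (a) Let $g=\nabla h_\theta(d'-d)=R(d;\theta)-R(d';\theta)$. The left-hand side is at most $2\|g\|_\infty$. Since $|g_z|\le2$, the point $d'-g_ze_z$ lies in $D$. Applying (4) with $u=d'-d$ and $u'=-g_ze_z$ gives $0\le h_\theta(d'-d)-g_z^2/2$.

(b) The first inequality is Jensen's. For the second, add the $Y_i$ one at a time in (4). The linear terms have mean zero. ∎

*Proof of the upper bound in theorem 8.* Form $m=\lfloor\sqrt N\rfloor$ disjoint batches of size $m$, with empirical distributions $\hat d_j$. Lemma 11(b) gives $\mathbb Eh_\theta(\hat d_j-d)\le2/m$. By part (a), for every fixed $\theta$,
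$$|\mathbb E\phi(\hat d_j;\theta)-\phi(d;\theta)|\le4/\sqrt m .$$
The losses $\phi(\hat d_j;\cdot)$ are convex and $2$-Lipschitz, and $\Theta$ has diameter at most $2$. Online projected subgradient descent therefore has regret at most $4\sqrt m$ on them [7]. Its $j$-th iterate is independent of batch $j$. Apply the last display to each iterate and to a feasible parameter. By convexity, the average iterate has expected exploitability at most $12/\sqrt m\le17N^{-1/4}$. ∎

For theorem 7, we need to control $h_\theta$ uniformly in $\theta$. Under assumption 4, put
$$\Gamma_\theta(u)=h_\theta(u)+h_\theta(-u)=\langle\theta,G(u)\rangle,\qquad G(u)=2\Phi(d)-\Phi(d+u)-\Phi(d-u).$$
On $\{\|u\|_1\le2\}$, the map $G$ is even and $2$-Lipschitz from $\ell_1$ to $\ell_2$.

A vector-valued function of uniform signs $\xi\in\{\pm1\}^k$ has a Fourier expansion $H(\xi)=\sum_J\widehat H(J)\prod_{i\in J}\xi_i$. Let $\xi^{\oplus i}$ be $\xi$ with sign $i$ flipped. Parseval's identity and the Poincaré inequality [8] give
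$$\operatorname{Var}H:=\mathbb E\|H-\mathbb EH\|_2^2=\sum_{J\ne\emptyset}\|\widehat H(J)\|_2^2\le\tfrac14\sum_i\mathbb E\|H(\xi)-H(\xi^{\oplus i})\|_2^2.\tag{5}$$

**Lemma 12.** Under assumptions 3 and 4, let $V=\sum_{i=1}^k\xi_iv_i$ for fixed vectors with $\|v_i\|_1\le2/k$. Then:

(a) $\mathbb E\sup_\theta\Gamma_\theta(V)\le10k^{-2/3}$.

(b) For $0<t\le\frac12$ and $K=\lceil\log_2(\sqrt k/t)\rceil$, we have $\mathbb E\sup_\theta\Gamma_\theta(tV)\le CK^5t^2k^{-2/3}$.

*Proof.* We prove (a) here and (b) in appendix A.1. Let $I$ be a uniformly random $m$-element subset of $\{1,\dots,k\}$. Put
$$V_I=\frac km\sum_{i\in I}\xi_iv_i,\qquad H_I(\xi)=G(V_I),\qquad H=\mathbb E_IH_I .$$
Since $\mathbb E_IV_I=V$, convexity gives $\Gamma_\theta(V)\le\langle\theta,H(\xi)\rangle$. Lemma 11(b) gives $\langle\theta,\mathbb E_\xi H\rangle\le4/m$ for every $\theta\in\Theta$. Hence
$$\mathbb E\sup_\theta\Gamma_\theta(V)\le4/m+\sqrt{\operatorname{Var}H}.$$
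Flipping a sign in $I$ changes $H_I$ by at most $8/m$, so $\operatorname{Var}H_I\le16/m$ by (5).

Because $H_I$ is even, it has no Fourier terms of degree one. Also $\widehat H_I(J)=0$ unless $J\subseteq I$. For $|J|\ge2$, the Cauchy–Schwarz inequality gives
$$\|\widehat H(J)\|_2^2\le\Pr(J\subseteq I)\,\mathbb E_I\|\widehat H_I(J)\|_2^2\le(m/k)^2\,\mathbb E_I\|\widehat H_I(J)\|_2^2 .$$
Summing over $J$ yields $\operatorname{Var}H\le16m/k^2$. With $m=\lceil k^{2/3}\rceil$, we obtain $4/m+4\sqrt m/k\le10k^{-2/3}$. ∎

*Proof of the upper bound in theorem 7.* Let $\eta=\sup_\theta|\phi(\hat d;\theta)-\phi(d;\theta)|$. An empirical minimiser has exploitability at most $2\eta$. Let $\Psi=\sup_\theta h_\theta$. The features are bounded, so $\mathbb E\sup_\theta|\langle\hat d-d,R(d;\theta)\rangle|\le N^{-1/2}$. By lemma 11(a),
$$\mathbb E\eta\le N^{-1/2}+2\sqrt{2\,\mathbb E\Psi(\hat d-d)}.\tag{6}$$
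Since $\Psi$ is convex, symmetrisation with an independent sample $(Z_i')$ gives
$$\mathbb E\Psi(\hat d-d)\le\mathbb E\Psi\Big(\frac1N\sum_i\xi_i(e_{Z_i}-e_{Z_i'})\Big)\le\mathbb E\Psi\Big(\frac2N\sum_i\xi_ie_{Z_i}\Big).\tag{7}$$
As $h_\theta\le\Gamma_\theta$, lemma 12(a) bounds (7) by $10N^{-2/3}$. Therefore
$$\mathbb E\eta\le10N^{-1/3}.\tag{8}$$

Now let $L=\log(eN)$. By (6), it remains to bound (7) by $CL^7n^{1/3}/N$. If $N\le256L^2n$, the bound $10N^{-2/3}$ already does this. So assume $N>256L^2n$.

Split each $z$ into $\lceil nd(z)\rceil$ cells, and send each sample to a uniformly random cell of its pair. There are $k\in[n,2n]$ cells, each with probability at most $1/n$. Let $z(j)$ be the pair of cell $j$, and let $W_j$ be the sum of the signs sent to that cell.

With $b=4L\sqrt{N/n}$, Bernstein's inequality gives
$$\Pr(|W_j|>b)\le2\exp\Big(-\frac{b^2}{2N/n+2b/3}\Big)\le2e^{-3L}.$$
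Thus $\max_j|W_j|>b$ has probability at most $N^{-2}$. This event contributes at most $2N^{-2}$ to (7), because $\Psi(u)\le\|u\|_1^2/2$.

Outside this event, condition on the cell assignments and on all $|W_j|$. The signs of the $W_j$ are then independent and uniform. So the last argument of $\Psi$ in (7) has the law of $t\sum_j\xi_jv_j$, where
$$t=\frac{kb}N,\qquad v_j=\frac{2|W_j|}{Nt}\,e_{z(j)},\qquad\|v_j\|_1\le\frac2k .$$
Here $4L\sqrt{n/N}\le t\le8L\sqrt{n/N}\le\frac12$. Lemma 12(b) applies with $K=O(L)$ and gives the bound $O(L^7n^{1/3}/N)$. ∎

### 3.5 Feasible Reward Sets and the Utility Gap

The same bounds relate the empirical feasible set to the true one, which is the question raised in section 3.2 of [1].

**Corollary 13.** Under assumptions 3 and 4, if $N\ge C\epsilon^{-3}$, then with probability at least $9/10$,
$$\mathcal R_{\mathbb B}\ \subseteq\ \{\theta:\phi(\hat d;\theta)\le\epsilon\}\ \subseteq\ \{\theta:\phi(d^E;\theta)\le2\epsilon\}.$$
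Any set estimator that guarantees both inclusions with this probability for all models needs $N\ge c\epsilon^{-3}$.

*Proof.* Both inclusions hold when $\eta\le\epsilon$, so the first claim follows from (8) and Markov's inequality. Conversely, picking any element of such an estimate gives a $2\epsilon$-feasible parameter with probability at least $9/10$. The variable in lemma 9 is at most $2$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/7$. Applying (2) with $S=N$ gives $\epsilon\ge cN^{-1/3}$. ∎

One could instead measure error by the *utility gap*, $\max_{p\in\mathcal K_\gamma}F_\theta(p)-F_\theta(d^E)$. It vanishes on exactly the same set $\mathcal R_{\mathbb B}$.

**Proposition 14.** Under assumptions 3 and 4, a minimiser of $\max_{p\in\mathcal K_\gamma}F_\theta(p)-F_\theta(\hat d)$ has expected utility gap at most $7/\sqrt N$.

*Proof.* Changing one sample moves $\Phi(\hat d)$ by at most $2/N$. The Efron–Stein inequality gives $\operatorname{Var}\Phi(\hat d)\le2/N$. By lemma 11(b), $|\mathbb EF_\theta(\hat d)-F_\theta(d^E)|\le2/N$ for all $\theta$. Hence $\mathbb E\sup_\theta|F_\theta(\hat d)-F_\theta(d^E)|\le\sqrt{2/N}+2/N$. The minimiser's expected gap is at most twice this. ∎

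## 4 Related Works

The closest work is that of Çelikok et al. [1], whose sampling model and notion of feasibility we use. It builds on the mean-field view of CURL by Geist et al. [3], and takes its iteration bound from Goktas et al. [9]. Chen et al. [10] give an asymptotic guarantee for individual-level inverse mean-field games.

Liao et al. [11] obtain $\tilde O(N^{-1/2})$ rates for parameters and identified sets in entropy-regularised inverse mean-field games, with lower bounds of the same exponent. Their bounds depend on $n$ and on conditioning, and their features are Lipschitz in Euclidean norm. We require only the rewards in the class to be Lipschitz, and we identify the dependence of the minimax exploitability on $n$. Metelli et al. [12] and Barbara et al. [13] study the estimation of whole feasible sets in IRL and in games. Our lower bounds apply even to finding one approximately feasible element. Schlaginhaufen and Kamgarpour [14] prove fast rates for entropy-regularised IRL, where rewards do not depend on the occupancy measure.

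Several of our tools are borrowed. Lemma 11(a) rests on the usual co-coercivity argument [5]. Lemma 11(b) is the familiar $O(1/N)$ bias bound for smooth functions of an empirical measure [6]. The subsampling step in lemma 12 adapts Hoeffding's variance calculation for U-statistics [15]. Maurer and Pontil [16] prove uniform bounds for nonlinear statistics whose mixed differences are Lipschitz in a Euclidean representation. Lemma 12 relies on concavity in place of that condition.

The batching in theorem 8 follows the biased gradient method of Hu et al. [17] for conditional stochastic optimisation, where $\epsilon^{-4}$ rates also arise. Their lower bounds are for an oracle model. Ours allow unrestricted use of the data.

## 5 Discussion

At zero error, I-CURL and the corresponding inverse game have the same solutions. With finite data, their natural relaxations separate. On the same linear classes, making the expert $\epsilon$-optimal takes $O(\epsilon^{-2})$ samples, while making the expert an $\epsilon$-equilibrium takes $\Theta(\epsilon^{-3})$. No improvement to the saddle-point solver can remove this cost. On the positive side, minimising empirical exploitability is already optimal for these classes. It pays only $n^{1/3}$ in the number of state-action pairs, up to logarithms.

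**Limitations and Future Work.** The dependence on $n$ in theorem 7 is tight only up to a logarithmic factor. Theorem 8 is shown to be tight only when $n$ is at least of order $N$. The rewards in its hard instance are Lipschitz but not differentiable in $\theta$. If smoothness in $\theta$ is added to assumption 5, our results place the worst-case sample exponent between $3$ and $4$ without determining it. Our upper bound in theorem 8 also uses convexity at every $d\in\Delta$, whereas [1] assumes it only at the expert. Finally, the upper bounds assume known dynamics and do not cover unsmoothed KL penalties.

## 6 Conclusion

The $O(\epsilon^{-2})$ iteration bound for I-CURL has no counterpart in samples. The worst-case sample complexity is $\Theta(\epsilon^{-3})$ for linear parameterizations and $\Theta(\epsilon^{-4})$ under convex exploitability. Both lower bounds already hold in a three-action MDP whose state never changes.

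## A Appendix

### A.1 Proof of Lemma 12(b)

For fixed $\theta$ and $\xi$, let $g(u)=\Gamma_\theta(uV)$ for $u\in[-1,1]$. This function is even and convex with $g(0)=0$, so $0\le g\le g(1)$. We approximate it by a polynomial of degree at most $K$ at each dyadic scale, and then compare the scales.

*One scale.* For $\lambda\in[t,1]$, let $H_\lambda(\xi)=G(\lambda V(\xi))$, and let $H_{\lambda,j}$ be its Fourier part of degree $j$. By (5), $\operatorname{Var}H_\lambda\le16\lambda^2/k$.

For $|u|\le\lambda$, draw independent signs $\xi_i'$ with means $(u/\lambda)\xi_i$. Then
$$\mathbb E[H_\lambda(\xi')\mid\xi]=\sum_j(u/\lambda)^jH_{\lambda,j}(\xi).$$
The vector $\lambda V(\xi')$ equals $uV(\xi)$ plus the independent centred terms $(\lambda\xi_i'-u\xi_i)v_i$. Each term has expected squared norm at most $4\lambda^2/k^2$. Applying lemma 11(b) to both summands of $\Gamma_\theta$ gives
$$\Big|g(u)-\sum_j(u/\lambda)^j\langle\theta,H_{\lambda,j}(\xi)\rangle\Big|\le4\lambda^2/k .$$
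Let $P_\lambda(u)$ be this sum restricted to $j\le K$. For $|u|\le\lambda/2$,
$$|g(u)-P_\lambda(u)|\le\zeta_\lambda:=\frac{4\lambda^2}k+\sum_{j>K}2^{-j}\|H_{\lambda,j}(\xi)\|_2 .$$
The error $\zeta_\lambda$ does not depend on $\theta$. Since $2^{-K}\le t/\sqrt k$,
$$\mathbb E\zeta_\lambda\le\frac{4\lambda^2}k+2^{-K}\frac{4\lambda}{\sqrt k}\le\frac{8\lambda^2}k .$$

*Comparing scales.* Markov's polynomial inequality states that $\max_{[-1,1]}|P'|\le K^2\max_{[-1,1]}|P|$ whenever $\deg P\le K$. Applied twice on $[-\lambda/2,\lambda/2]$, it gives $\max|P''|\le4K^4\lambda^{-2}\max|P|$.

Let $\lambda_i=2^{-i}$ for $0\le i\le M$, where $2t\le\lambda_M<4t$. Then $M\le K$. Write $P_i$ and $\zeta_i$ for the objects at scale $\lambda_i$. On $[-\frac12,\frac12]$ we have $|P_0|\le g(1)+\zeta_0$. On $[-\lambda_i/2,\lambda_i/2]$ we have $|P_i-P_{i-1}|\le\zeta_i+\zeta_{i-1}$. Telescoping gives
$$\max_{[-t,t]}|P_M''|\le4K^4\Big[g(1)+\zeta_0+\sum_{i=1}^M\frac{\zeta_i+\zeta_{i-1}}{\lambda_i^2}\Big].$$
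Finally,
$$2g(t)=g(t)+g(-t)-2g(0)\le t^2\max_{[-t,t]}|P_M''|+4\zeta_M .$$
Take the supremum over $\theta$ and then the expectation. Using part (a) for $g(1)$,
$$2\,\mathbb E\sup_\theta\Gamma_\theta(tV)\le4K^4t^2\Big[10k^{-2/3}+\frac{8+40K}k\Big]+\frac{512t^2}k\le CK^5t^2k^{-2/3}.\qquad∎$$

### A.2 Assumptions on the Simplex Only

**Proposition 15.** If $D$ is replaced by $\Delta$ in assumptions 3 and 4, then with $L=\log(eN)$,
$$\mathfrak M_{\rm lin}(n,N)\le CLN^{-1/3},\qquad\mathfrak M_{\rm cvx}(n,N)\le CLN^{-1/4}.$$

The lower bounds still hold, so the exponents do not depend on the enlarged domain.

*Proof.* Fix $\theta$ and put $f=-F_\theta$. Let $B(p,o)=f(p)-f(o)-\langle\nabla f(o),p-o\rangle$ and $\operatorname{osc}g=\max_zg_z-\min_zg_z$. The left-hand side of lemma 11(a) is at most $\operatorname{osc}(\nabla f(d')-\nabla f(d))$. Lemma 11(b) remains valid for sums that stay in $\Delta$, as all sums below do.

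*A replacement for lemma 11(a).* For $p,p'\in\Delta$, let $g=\nabla f(p')-\nabla f(p)$ and $j=\langle g,p'-p\rangle\in[0,4]$. For $y\in\Delta$ and $s\in(0,1]$, smoothness and convexity give
$$2s^2\ge B(p+s(y-p),p)\ge B(p',p)+s\langle g,y-p\rangle-j .$$
So $\langle g,y-p\rangle\le j/s+2s$. By symmetry, $\langle-g,y'-p'\rangle\le j/s+2s$ for all $y'\in\Delta$. Add the two bounds and take $s=\sqrt j/2$, or let $s\to0$ if $j=0$. This yields $\operatorname{osc}g\le6\sqrt j$.

Apply this to consecutive points $o_i=p+2^{-i}(o-p)$. Since $o_{i+1}-o_i=p-o_{i+1}$, convexity along the segment shows that each pair has
$$j\le\langle\nabla f(o_{i+1})-\nabla f(o),\,p-o_{i+1}\rangle\le B(p,o).$$
Sum over $\lceil\log_2(2N)\rceil$ steps and use smoothness for the remaining piece:
$$\operatorname{osc}(\nabla f(p)-\nabla f(o))\le CL\sqrt{B(p,o)}+2/N.\tag{9}$$
For fixed $\theta$ we have $\mathbb EB(\hat d,d)\le2/N$, and hence
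$$\mathbb E\operatorname{osc}(\nabla f(\hat d)-\nabla f(d))\le CL/\sqrt N.\tag{10}$$
Using (10) for each batch in the proof of theorem 8 gives the second claim.

*The uniform bound.* Let $\hat d'$ come from an independent sample $(Z_i')$, and put $o=(\hat d+\hat d')/2$. Condition on the pairs $\{Z_i,Z_i'\}$, and let uniform signs $\xi_i$ decide which member belongs to $\hat d$. Let $I$ be a list of $m\le N$ independent uniform indices. Let $p_I(\xi)$ be the empirical distribution of the selected members at these indices, and set
$$H_I=2\Phi(o)-\Phi(p_I(\xi))-\Phi(p_I(-\xi)).$$
Jensen's inequality gives $B(\hat d,o)+B(\hat d',o)\le\langle\theta,\mathbb E_IH_I\rangle$. By lemma 11(b), applied first to $I$ and then to $\xi$, the right-hand side has mean at most $4/m+1/N$.

If index $i$ occurs $\nu_i$ times in $I$, then (5) gives
$$\mathbb E_I\operatorname{Var}H_I\le\mathbb E\sum_i(2\nu_i/m)^2\le8/m .$$
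Each $H_I$ is even, and two given indices both occur in $I$ with probability at most $(m/N)^2$. The Fourier argument of lemma 12(a) therefore gives $\operatorname{Var}(\mathbb E_IH_I)\le8m/N^2$. With $m=\lceil N^{2/3}\rceil$,
$$\mathbb E\sup_\theta\big[B(\hat d,o)+B(\hat d',o)\big]\le CN^{-2/3}.$$
By (9), $\mathbb E\sup_\theta\operatorname{osc}(\nabla f(\hat d)-\nabla f(\hat d'))\le CLN^{-1/3}$.

For each $\theta$, apply the triangle inequality through $\hat d'$ and average over $\hat d'$ before taking the supremum. Together with (10), this gives
$$\mathbb E\sup_\theta\operatorname{osc}(\nabla f(\hat d)-\nabla f(d))\le CLN^{-1/3}.$$
This bound replaces the second term of (6) and proves the first claim. ∎
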